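\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{Entropy-Controlled Flow Matching at Every Budget:\\
Exact Relaxation, Sharp Thresholds and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Entropy-Controlled Flow Matching at Every Budget}
\institute{}
\maketitle

\begin{abstract}
Entropy-controlled flow matching (ECFM), introduced by Maduabuchi, fits a velocity field to a reference drift under the rate budget $\frac{d}{dt}\HH(\mu_t)\ge-\lambda$. Its link with optimal transport (OT) was stated as a $\Gamma$-limit for $\lambda\to0$, and argued under the hypothesis that the budget survives weak limits. This hypothesis fails whenever the problem is feasible. We compute the true $\Gamma$-limit at every budget, for all spatially continuous drifts of linear growth and all endpoints with finite entropy and second moment. It is the convex problem in which the budget is replaced by the floor $\HH(\mu_t)\ge\HH(\mu_0)-\lambda t$. In pure transport, the ECFM value therefore equals the OT cost for every feasible $\lambda$, and we find the exact thresholds for feasibility and for attainment. Between these thresholds, near-optimal paths must have diverging Fisher information. For regular endpoints we determine the sharp rate: the entropy-controlled Schr\"odinger action exceeds the OT cost by order $\varepsilon$, against order $\varepsilon^2$ without the budget.
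\end{abstract}

\section{Introduction}

A flow-based generator moves a source law $\mu_0$ to a data law $\mu_T$ along a curve $(\mu_t)$ whose velocity is learned by regression \cite{lipman}. To keep this curve away from low-entropy bottlenecks, Maduabuchi \cite{ecfm} added to the regression the constraint
\begin{equation}\label{eq:budget}
\frac{d}{dt}\HH(\mu_t)\ \ge\ -\lambda ,
\end{equation}
where $\HH$ is the differential entropy. The resulting problem is called ECFM. We determine what this constraint costs and which curves it can approximate.

\paragraph{The budget as a constraint in Wasserstein space.}
With zero reference drift, ECFM is the Benamou--Brenier problem \cite{bb} restricted by \eqref{eq:budget}. The main limit theorem of \cite[Sec.~2.7]{ecfm} states that it $\Gamma$-converges to classical OT as $\lambda\downarrow0$. The supporting argument \cite[App.~F]{ecfm} assumes that \eqref{eq:budget} passes to weak limits. However, entropy is only semicontinuous, and \eqref{eq:budget} bounds a difference of entropies. We know of no later work that identifies the closure of the constraint.

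\paragraph{Our idea: oscillations carried by the flow.}
Fine oscillations lower the entropy of a density by any chosen amount while moving mass over very short distances. If they travel with the flow, they add almost no kinetic energy. A curve can thus lose entropy early by creating oscillations, and remove them later to offset a fast compression.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Prescribed entropy profiles.} Every continuous profile that lies below the entropy of a path and has the right endpoint values is realized exactly by nearby paths of almost the same action (Sec.~\ref{sec:profile}).
\item \textbf{The $\Gamma$-limit at every budget.} Our main theorem identifies the relaxation of ECFM and its $\Gamma$-limit along any convergent sequence of feasible budgets, with a general drift (Sec.~\ref{sec:gamma}).
\item \textbf{Duality.} There is no duality gap, even without a Slater point, and only nonincreasing multipliers matter (Sec.~\ref{sec:dual}).
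\item \textbf{Pure transport.} There are explicit thresholds $\lambda_-\le\lambda_+$. The problem is feasible iff $\lambda\ge\lambda_-$, its value is then the OT cost, and it has a minimizer iff $\lambda\ge\lambda_+$ (Sec.~\ref{sec:pure}).
\item \textbf{Sharp rates.} For $\lambda_-\le\lambda<\lambda_+$, excess action $\delta$ forces integrated Fisher information of order at least $1/\delta$. This order is achieved for regular endpoints (Sec.~\ref{sec:sb}).
\end{itemize}

\paragraph{Relation to the original analysis (what is new).}
The convergence of values asserted in \cite{ecfm} as $\lambda\downarrow0$ becomes an identity for each feasible $\lambda$, with no closedness or smoothness hypothesis. Some other statements there need correction. The $\Gamma$-limit is neither the unconstrained action of \cite[Sec.~2.7]{ecfm} nor the zero-budget action of \cite[App.~F]{ecfm}. The existence statement of \cite[Sec.~2.4]{ecfm} fails for Gaussian endpoints. When a pure transport minimizer exists, it is the displacement interpolation, rather than the Schr\"odinger bridge of \cite[Sec.~2.6]{ecfm}. We use the formulation of \cite{ecfm} but none of its theorems.

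\paragraph{Relation to other constrained transport problems.}
The closest precedent is due to Liu, Pego and Slep\v cev \cite{lps}. They show by a microdroplet construction that restricting densities to indicator functions leaves the OT cost unchanged and usually destroys attainment when $d>1$. Their constraint acts at each time separately. Ours couples different times, and its closure retains a memory of $\mu_0$. Carlen and Gangbo \cite{cg} study another non-closed constraint, that of fixed variance.

Several techniques are borrowed. Removing a defect by successive oscillations goes back to Nash \cite{nash}, and our use of semicontinuity follows the prescribed-energy constructions of De~Lellis and Sz\'ekelyhidi \cite{dls}. Gaussian smoothing that vanishes at the endpoints appears in \cite{bm}. Our rate bounds adapt the Modica--Mortola argument \cite{mm} and the boundary refinement of Kohn and M\"uller \cite{km}.

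\paragraph{Roadmap.}
Sec.~\ref{sec:theory} gives the statements and their consequences. Complete proofs are in Apps.~\ref{app:A}--\ref{app:E}.

\section{Theory}\label{sec:theory}

\subsection{Setup and notation}

\paragraph{Entropy and information.}
Fix $T>0$ and $d\ge1$. For $\nu=\rho\,dx\in\mathcal P_2(\R^d)$ put $\HH(\nu)=-\int\rho\log\rho$ and $\mathcal I(\nu)=4\int|\nabla\sqrt\rho|^2$. We set $\HH=-\infty$ if $\nu$ has no density, and $\mathcal I=+\infty$ unless $\sqrt\rho\in H^1(\R^d)$. This is the sign of $\HH$ in the main text of \cite{ecfm}. Its appendix uses the opposite sign, and time reversal exchanges the two versions of \eqref{eq:budget}.

\paragraph{Standing assumptions.}
\begin{enumerate}
\item[(A1)] $\mu_0,\mu_T\in\mathcal P_2(\R^d)$, and $H_0:=\HH(\mu_0)$ and $H_T:=\HH(\mu_T)$ are finite.
\item[(A2)] The drift $u^\star$ is Borel and continuous in $x$, and $|u^\star(x,t)|\le\ell(t)(1+|x|)$ for some $\ell\in L^2(0,T)$.
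\end{enumerate}

\paragraph{Paths and actions.}
A \emph{path} $z=(\mu,v)$ is a narrowly continuous solution of $\partial_t\mu_t+\nabla\cdot(\mu_tv_t)=0$ in $\mathcal P_2(\R^d)$, joining $\mu_0$ to $\mu_T$, with $\|v\|^2_{L^2(\mu)}:=\int_0^T\!\int|v_t|^2d\mu_tdt<\infty$. Let $\cA$ be the set of paths, and put
\[
\cK(z)=\tfrac12\|v\|_{L^2(\mu)}^2,\qquad \cJ(z)=\tfrac12\|v-u^\star\|_{L^2(\mu)}^2 .
\]
Equality and convex combinations of paths refer to the variables $(\mu,v\mu)$.

\paragraph{Rate budget and entropy floor.}
For $\lambda\in\R$ (its sign plays no role) let
\begin{align*}
\cA_\lambda&=\{z\in\cA:\ t\mapsto\HH(\mu_t)\text{ is absolutely continuous and \eqref{eq:budget} holds a.e.}\},\\
\cB_\lambda&=\{z\in\cA:\ \HH(\mu_t)\ge H_0-\lambda t\ \text{ for all }t\in[0,T]\}.
\end{align*}
Then $\cA_\lambda\subset\cB_\lambda$, and $\cB_\lambda$ is convex. The ECFM value and the mean rate of entropy loss are
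\[
\mathsf V(\lambda)=\inf_{\cA_\lambda}\cJ,\qquad \lambda_-=\frac{H_0-H_T}{T}.
\]

\paragraph{Convergence.}
We say that $z_n\to z$ \emph{weakly} if $\mu_t^n\to\mu_t$ narrowly for each $t$ and the fluxes $v_t^n\mu_t^n\,dt$ converge to $v_t\mu_t\,dt$ against $C_c(\R^d\times(0,T);\R^d)$. The convergence is \emph{strong} if also $\sup_tW_2(\mu^n_t,\mu_t)\to0$ and $\cK(z_n)\to\cK(z)$.

\subsection{Prescribed entropy profiles}\label{sec:profile}

\begin{theorem}[Entropy can be prescribed]\label{thm:profile}
Assume (A1). Let $h\in C([0,T])$ satisfy $h(0)=H_0$ and $h(T)=H_T$. For $z\in\cA$ the following are equivalent:
\begin{enumerate}
\item $\HH(\mu_t)\ge h(t)$ for all $t$.
\item $z$ is a strong limit of paths $z_n\in\cA$ with $\HH(\mu^n_t)=h(t)$ for all $n$ and $t$.
\end{enumerate}
\end{theorem}

\begin{proof}[sketch]
After smoothing, a small cube of particles moves diffeomorphically. Oscillations inside this cube remove all but $\epsilon$ of the gap $\HH(\mu_t)-h(t)$. We iterate and pass to the limit by semicontinuity. The full proof is in App.~\ref{app:B}.
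\end{proof}

\paragraph{Consequence.}
Take $h$ constant and $z$ the OT geodesic. It follows that each finite level set of $\HH$ in $(\mathcal P_2(\R^d),W_2)$ is a length space: its intrinsic distance is $W_2$.

\subsection{$\Gamma$-convergence at every budget}\label{sec:gamma}

Let $\cF_\lambda=\cJ$ on $\cA_\lambda$ and $\overline\cF_\lambda=\cJ$ on $\cB_\lambda$. Both are $+\infty$ on the rest of $\cA$.

\begin{theorem}[Main theorem: exact relaxation and $\Gamma$-limit]\label{thm:main}
Assume (A1)--(A2). Then $\cA_\lambda\neq\emptyset$ if and only if $\lambda\ge\lambda_-$. If $\lambda_n\ge\lambda_-$ and $\lambda_n\to\lambda\in\R$, then:
\begin{enumerate}
\item \textbf{(Lower bound).} $\overline\cF_\lambda(z)\le\liminf_n\cF_{\lambda_n}(z_n)$ whenever $z_n\to z$ weakly.
\item \textbf{(Recovery).} Each $z\in\cB_\lambda$ is a strong limit of paths $z_n\in\cA_{\lambda_n}$, and $\cJ(z_n)\to\cJ(z)$.
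\item \textbf{(Values).} $\mathsf V(\lambda_n)\to\mathsf V(\lambda)$, and
\begin{equation}\label{eq:relax}
\boxed{\ \mathsf V(\lambda)=\min\big\{\cJ(z):\ z\in\cA,\ \HH(\mu_t)\ge H_0-\lambda t\ \text{ for all }t\big\}.\ }
\end{equation}
If $z_n\in\cA_{\lambda_n}$ and $\cJ(z_n)-\mathsf V(\lambda_n)\to0$, then a subsequence converges weakly to a minimizer in \eqref{eq:relax}.
\end{enumerate}
Thus $\cF_{\lambda_n}$ $\Gamma$-converges to $\overline\cF_\lambda$ for both weak and strong convergence.
\end{theorem}

\begin{proof}[sketch]
The floor is weakly closed. After a small change, a path above the floor lies above a profile that obeys the budget, and Theorem~\ref{thm:profile} applies. The full proof is in App.~\ref{app:C}.
\end{proof}

\paragraph{The constraint is never closed.}
For all $\lambda\ge\lambda_-$ we have $\cA_\lambda\subsetneq\cB_\lambda\subsetneq\cA$. Indeed, a path through a Dirac mass is not in $\cB_\lambda$. Next, convolve the OT geodesic with a centered Gaussian of standard deviation $\sigma t(T-t)$. This path lies in $\cB_\lambda$. For large $\sigma$ it violates the bound $\HH(\mu_{T/2})\le H_T+\lambda T/2$, which holds on $\cA_\lambda$. In particular, when $\lambda_-\le0$, the limit $\overline\cF_0$ as $\lambda\downarrow0$ differs from both functionals proposed in \cite{ecfm}.

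\paragraph{The floor can have a price.}
Let $\mu_0=\mu_T=N(0,I_d)$ and $c>0$. Take $u^\star=-cx$ before time $T/2$ and $u^\star=cx$ afterwards. The only path of zero cost has $\HH(\mu_t)=H_0-cd\min(t,T-t)$. Since \eqref{eq:relax} is attained, $\mathsf V(\lambda)>0$ for $0\le\lambda<cd$.

\subsection{Duality}\label{sec:dual}

For a nonnegative multiplier $\eta\in L^\infty(0,T)$ define
\[
\mathcal D_\lambda(\eta)=\inf\Big\{\cJ(z)-\int_0^T\eta(t)\Big(\frac{d}{dt}\HH(\mu_t)+\lambda\Big)dt\Big\},
\]
where the infimum runs over all paths with absolutely continuous entropy.

\begin{theorem}[Monotone multipliers and zero gap]\label{thm:dual}
Assume (A1)--(A2) and $\lambda\ge\lambda_-$. Then $\mathcal D_\lambda(\eta)=-\infty$ unless $\eta$ agrees a.e.\ with a nonincreasing function. Moreover $\mathsf V(\lambda)=\sup_{\eta\ge0}\mathcal D_\lambda(\eta)$, and nonincreasing step functions suffice in the supremum.
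\end{theorem}

\paragraph{Interpretation.}
The proof is in App.~\ref{app:C}. After integration by parts, a nonincreasing $\eta$ adds the running cost $\int\rho_t\log\rho_t$ with the nonnegative weight $-d\eta$. The inner problems are therefore time-weighted versions of the convex planning problems studied by Porretta \cite{porretta}.

\subsection{Existence and uniqueness in pure transport}\label{sec:pure}

\paragraph{The OT geodesic.}
Let $\nabla\psi$ be the Brenier map from $\mu_0$ to $\mu_T$, with $\psi$ convex and lower semicontinuous. Let $\kappa_1,\dots,\kappa_d>0$ be the eigenvalues of its Alexandrov Hessian $D^2\psi$, defined $\mu_0$-a.e. Throughout, $s=t/T$ and $M_t(x)=(1-s)x+s\nabla\psi(x)$. The OT geodesic $\bar z=(\bar\mu,\bar v)$ has $\bar\mu_t=(M_t)_\#\mu_0$. Put
\[
\bar H(t)=\HH(\bar\mu_t),\quad \mathsf W=\frac{W_2^2(\mu_0,\mu_T)}{2T},\quad
\lambda_+=\frac1T\int\sum_{i=1}^d\Big(\frac1{\kappa_i}-1\Big)d\mu_0\in(-\infty,\infty].
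\]

\begin{theorem}[Exact value and attainment threshold]\label{thm:pure}
Assume (A1), $u^\star\equiv0$ and $\lambda\ge\lambda_-$.
\begin{enumerate}
\item \textbf{(Value).} $\mathsf V(\lambda)=\mathsf W$, and every minimizing sequence converges weakly to $\bar z$.
\item \textbf{(Attainment).} A minimizer exists if and only if $\lambda\ge\lambda_+$. It is then $\bar z$.
\item \textbf{(Gap).} $\lambda_+>\lambda_-$ unless $D^2\psi=I_d$ $\mu_0$-a.e., in which case $\lambda_\pm=0$.
\end{enumerate}
\end{theorem}

\paragraph{Examples.}
The proof is in App.~\ref{app:D}. For $\mu_0=N(0,I_d)$ and $\mu_T=N(0,\sigma^2I_d)$ with $0<\sigma<1$,
\[
\lambda_-=\frac dT\log\frac1\sigma,\qquad\lambda_+=\frac dT\Big(\frac1\sigma-1\Big).
\]
For every $\lambda\in[\lambda_-,\lambda_+)$, ECFM is feasible and has no minimizer. If instead $\mu_0=\mu_T$ is uniform on a ball, the minimizer is the constant path for all $\lambda\ge0$. It is not a Brownian Schr\"odinger bridge, since the interior marginals of such a bridge have full support.

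\subsection{Sharp rates for entropy-controlled Schr\"odinger bridges}\label{sec:sb}

\paragraph{Charging for oscillations.}
Write $\mathsf E(z)=\cK(z)-\mathsf W\ge0$ for the excess action, and $\mathsf I(z)=\int_0^T\mathcal I(\mu_t)\,dt$. Up to a factor and endpoint terms, $\cK+\frac{\varepsilon^2}2\mathsf I$ is the fluid form of the Schr\"odinger cost with diffusivity $\varepsilon$ \cite{cgp,glr}. Imposing the budget gives the value
\[
\mathsf S(\lambda,\varepsilon)=\inf_{z\in\cA_\lambda}\Big[\cK(z)+\frac{\varepsilon^2}{2}\,\mathsf I(z)\Big].
\]
Without the budget, Conforti and Tamanini \cite[Thm.~1.6]{ct} obtained the expansion $\mathsf W+\frac{\varepsilon^2}2\mathsf I(\bar z)+o(\varepsilon^2)$ for bounded, compactly supported densities with $\mathsf I(\bar z)<\infty$. The budget changes this order. The relevant quantity is the overshoot of the geodesic,
\[
G_\lambda=\max_{0\le t\le T}\big[\bar H(t)-H_T-\lambda(T-t)\big].
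\]
Only the upper bound below needs the following condition, which holds for all nondegenerate Gaussian endpoints.
\begin{enumerate}
\item[(R)] $\mathcal I(\mu_0)$, $\mathcal I(\mu_T)$ and $\mathsf I(\bar z)$ are finite. On some open ball, $\psi$ and the density $\rho_0$ of $\mu_0$ are smooth, with $\rho_0>0$ and $D^2\psi>0$.
\end{enumerate}

\begin{theorem}[Sharp order of the cost of the budget]\label{thm:rate}
Assume (A1) and $\lambda_-\le\lambda<\lambda_+$. Then $G_\lambda>0$ and:
\begin{enumerate}
\item \textbf{(Lower bound).} If $z_n\in\cA_\lambda$, $\mathsf I(z_n)<\infty$ and $\mathsf E(z_n)\to0$, then
\[
\liminf_{n}\ \mathsf E(z_n)\,\mathsf I(z_n)\ \ge\ 2G_\lambda^2 .
\]
Consequently $\mathsf S(\lambda,\varepsilon)\ge\mathsf W+(2G_\lambda-o(1))\,\varepsilon$ as $\varepsilon\downarrow0$.
\item \textbf{(Upper bound).} Under (R) there are $C<\infty$ and, for all large integers $N$, paths $z_N\in\cA_{\lambda_-}$ with
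\[
\mathsf E(z_N)\le CN^{-2},\qquad\mathsf I(z_N)\le CN^2 .
\]
Consequently $\mathsf S(\lambda,\varepsilon)\le\mathsf W+O(\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}[sketch]
A near-optimal feasible path must fall about $G_\lambda$ below $\bar H$ and then return. We bound the total variation of this deficit, asymptotically, by $\sqrt{2\mathsf E\mathsf I}$. The upper bound uses oscillations that become finer near both endpoints. The full proof is in App.~\ref{app:E}.
\end{proof}

\paragraph{Interpretation.}
For $\lambda\ge\lambda_+$ the path $\bar z$ is feasible, so $\mathsf S(\lambda,\varepsilon)-\mathsf W\le\frac{\varepsilon^2}2\mathsf I(\bar z)$. Under (R), the order therefore changes exactly at $\lambda_+$. For Gaussian endpoints, the paths $z_N$ have smooth velocities and smooth positive densities on $\R^d\times(0,T)$. Hence non-attainment persists among classical solutions.

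\subsection{Mode coverage and generative models}

\begin{corollary}[Marginals allowed by the budget]\label{cor:reach}
Assume (A1) and let $0<t<T$. A measure $\nu\in\mathcal P_2(\R^d)$ is the time-$t$ marginal of a path in $\cA_\lambda$ if and only if
\[
H_0-\lambda t\ \le\ \HH(\nu)\ \le\ H_T+\lambda(T-t).
\]
\end{corollary}

\begin{proof}
Necessity follows by integrating \eqref{eq:budget}. For sufficiency, apply the feasibility criterion of Theorem~\ref{thm:main} on $[0,t]$ and on $[t,T]$, and concatenate.\qed
\end{proof}

\paragraph{What a budget certifies.}
The uniform law on a distant ball can have any finite entropy. So a verified budget alone gives no lower bound on the mass of a bounded mode. Optimality does not give a uniform bound either. Let $\mu_0=\frac12N(-2L,1)+\frac12N(0,1)$ and let $\mu_T$ be its translate by $2L$. The translation is the pure transport minimizer for all $\lambda\ge0$. The mode $[-1,1]$ has mass at least $1/3$ at both ends, and the entropies stay bounded as $L\to\infty$. Yet the mass of this mode at time $T/2$ tends to zero. Mode floors thus need additional information, such as the direct mass constraints in \cite[App.~J.3]{ecfm}.

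\section{Conclusion}

The entropy-rate budget relaxes exactly to a convex entropy floor. This determines the value, the $\Gamma$-limit and the dual of ECFM at every budget, and it solves the pure transport case. What separates the budget from the floor is the Fisher information needed to obey it, whose order we identified under (R). We have not determined the optimal constant in that rate.

\begin{thebibliography}{99}
\bibitem{ags} Ambrosio, L., Gigli, N., Savar\'e, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkh\"auser (2008)
\bibitem{bm} Baradat, A., Monsaingeon, L.: Small noise limit and convexity for generalized incompressible flows, Schr\"odinger problems, and optimal transport. Arch. Ration. Mech. Anal. \textbf{235} (2020)
\bibitem{bb} Benamou, J.-D., Brenier, Y.: A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. Numer. Math. \textbf{84} (2000)
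\bibitem{cg} Carlen, E.A., Gangbo, W.: Constrained steepest descent in the 2-Wasserstein metric. Ann. Math. \textbf{157} (2003)
\bibitem{cgp} Chen, Y., Georgiou, T.T., Pavon, M.: On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint. J. Optim. Theory Appl. \textbf{169} (2016)
\bibitem{ct} Conforti, G., Tamanini, L.: A formula for the time derivative of the entropic cost and applications. J. Funct. Anal. \textbf{280} (2021), arXiv:1912.10555
\bibitem{dls} De Lellis, C., Sz\'ekelyhidi, L.: On admissibility criteria for weak solutions of the Euler equations. Arch. Ration. Mech. Anal. \textbf{195} (2010)
\bibitem{glr} Gentil, I., L\'eonard, C., Ripani, L.: About the analogy between optimal transport and minimal entropy. Ann. Fac. Sci. Toulouse Math. \textbf{26} (2017)
\bibitem{jko} Jordan, R., Kinderlehrer, D., Otto, F.: The variational formulation of the Fokker--Planck equation. SIAM J. Math. Anal. \textbf{29} (1998)
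\bibitem{km} Kohn, R.V., M\"uller, S.: Surface energy and microstructure in coherent phase transitions. Comm. Pure Appl. Math. \textbf{47} (1994)
\bibitem{lipman} Lipman, Y., Chen, R.T.Q., Ben-Hamu, H., Nickel, M., Le, M.: Flow matching for generative modeling. In: ICLR (2023)
\bibitem{lps} Liu, J.-G., Pego, R.L., Slep\v cev, D.: Least action principles for incompressible flows and geodesics between shapes. Calc. Var. \textbf{58}, 179 (2019)
\bibitem{ecfm} Maduabuchi, C.: Entropy-controlled flow matching. arXiv:2602.22265 (2026)
\bibitem{mccann} McCann, R.J.: A convexity principle for interacting gases. Adv. Math. \textbf{128} (1997)
\bibitem{mm} Modica, L., Mortola, S.: Un esempio di $\Gamma^-$-convergenza. Boll. Un. Mat. Ital. B \textbf{14} (1977)
\bibitem{nash} Nash, J.: $C^1$ isometric imbeddings. Ann. Math. \textbf{60} (1954)
\bibitem{ov} Otto, F., Villani, C.: Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. \textbf{173} (2000)
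\bibitem{porretta} Porretta, A.: Regularizing effects of the entropy functional in optimal transport and planning problems. arXiv:2203.04856 (2022)
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:A}

\subsection{Published results used}

\begin{enumerate}
\item[(P1)] \textbf{Superposition} \cite[Ch.~8]{ags}. For each path there is a process $X$ with $X_t\sim\mu_t$ whose trajectories are absolutely continuous and solve $\dot X_t=v_t(X_t)$. In particular $W_2(\mu_r,\mu_t)\le\int_r^t\|v_\tau\|_{L^2(\mu_\tau)}d\tau$ for $r\le t$.
\item[(P2)] \textbf{Entropy} \cite{jko,ags}. $\HH$ is concave under mixtures, so convolution does not decrease it. It is upper semicontinuous along narrowly convergent sequences with bounded second moments. If the entropies of such a sequence are bounded below, its densities converge weakly in $L^1$.
\item[(P3)] \textbf{Fisher information} \cite{ov}, \cite[Ch.~10]{ags}. If $\mathcal I(\nu)<\infty$, then $\HH(\nu')-\HH(\nu)\le W_2(\nu,\nu')\sqrt{\mathcal I(\nu)}$. If a path has $\mathsf I(z)<\infty$, its entropy is absolutely continuous, with derivative $-\int\nabla\rho_t\cdot v_t\,dx$ a.e.
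\item[(P4)] \textbf{OT geodesic} \cite{bb,mccann,ags}. The path $\bar z$ is the unique minimizer of $\cK$ on $\cA$, with $\cK(\bar z)=\mathsf W$ and $\bar v_t(M_t(x))=(\nabla\psi(x)-x)/T$. Each $\bar\mu_t$ has a density, and $\bar\rho_t(M_t)\det DM_t=\rho_0$ $\mu_0$-a.e. Moreover
\begin{equation}\label{eq:Hbar}
\bar H(t)=H_0+\int\sum_i\log(1-s+s\kappa_i)\,d\mu_0\in\R .
\end{equation}
\end{enumerate}
By \eqref{eq:Hbar}, $\bar H$ is concave, so $\bar z\in\cB_{\lambda_-}$. Concavity and (P2) make $\bar H$ continuous on $[0,T]$, and hence absolutely continuous.

\subsection{Continuity and compactness}

\begin{lemma}\label{lem:cont}
The functional $\cJ$ is convex, weakly lower semicontinuous and strongly continuous on $\cA$. A sequence with bounded $\cJ$ has bounded $\cK$, uniformly bounded second moments, and a weakly convergent subsequence.
\end{lemma}

\begin{proof}
We have $\cJ(z)=\sup_{\xi\in C_c}\iint[\xi\cdot(v-u^\star)-\frac12|\xi|^2]\,d\mu_tdt$. Each expression in the supremum is linear in $(\mu,v\mu)$, and weakly continuous by dominated convergence. This gives the first two properties.

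Let $z_n\to z$ strongly. By (A2) and $W_2$-convergence, $\|u^\star-\xi\|_{L^2(\mu^n)}\to\|u^\star-\xi\|_{L^2(\mu)}$ for each $\xi\in C_c$, including $\xi=0$. Choose $\xi$ close to $u^\star$ in $L^2(\mu)$. Flux convergence and Cauchy--Schwarz then give $\iint u^\star\cdot v^nd\mu^n_tdt\to\iint u^\star\cdot v\,d\mu_tdt$. Expanding the square yields $\cJ(z_n)\to\cJ(z)$.

Finally, by (P1) the function $\mathsf m(t)=W_2(\mu_t,\delta_0)$ satisfies
\[
\mathsf m(t)\le\mathsf m(0)+\sqrt{2T\cJ(z)}+\int_0^t\ell\,(1+\mathsf m).
\]
Gr\"onwall's lemma bounds $\mathsf m$, and then $\cK$, in terms of $\cJ$. The curves are thus uniformly tight and uniformly $\frac12$-H\"older in $W_2$, and their fluxes have bounded mass. Arzel\`a--Ascoli and weak-$*$ compactness give a convergent subsequence. The limit flux is a bounded functional on $L^2(\mu)$, so it has the form $v\mu$ with $v\in L^2(\mu)$. The continuity equation passes to the limit.\qed
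\end{proof}

The lemma also applies to $\cK$, by taking $u^\star=0$. Let $(\xi_k)_{k\ge1}$ be dense in the unit ball of $(C_c,\|\cdot\|_\infty)$, and define the metric
\[
\mathsf d(z,z')=\sup_tW_2(\mu_t,\mu'_t)+\sum_k2^{-k}\Big|\iint\xi_k\cdot(v\,d\mu_t-v'd\mu'_t)\,dt\Big| .
\]
By Lemma~\ref{lem:cont}, the sublevel sets of $\cK$ are $\mathsf d$-complete. Also, $z_n\to z$ strongly if and only if $\mathsf d(z_n,z)\to0$ and $\limsup\cK(z_n)\le\cK(z)$. Strong convergence is metrized by $\mathsf d(z,z')+|\cK(z)-\cK(z')|$, so diagonal arguments are available.

\section{Prescribed entropy profiles}\label{app:B}

\subsection{Oscillations in a moving cube}

Let $Q=[0,1]^d$ and write $y=(y_1,y')$. When $d=1$ the variable $y'$ is absent.

\begin{definition}[Chart]
A \emph{chart of mass $m>0$} for a path with densities $\rho_t$, on a compact interval $I$, is a family of $C^1$ embeddings $\Xi_t:Q\to\R^d$ with the following properties. The maps $\Xi$ and $D\Xi$ are continuous on $Q\times I$. Each $t\mapsto\Xi_t(y)$ is an integral curve of $v$. For each $t\in I$ we have $\det D\Xi_t>0$ on $Q$ and $\rho_t(\Xi_t)\det D\Xi_t=m$ a.e. We write $\Lambda_t=\log m-\log\det D\Xi_t$ and $V_t=v_t\circ\Xi_t$.
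\end{definition}

We will use one elementary construction twice. Let $\rho$ be smooth and positive near $x^0$. The map $F(x)=\big(\int_{x^0_1}^{x_1}\rho(\tau,x')d\tau,\ x'-(x^0)'\big)$ has Jacobian $\rho$. For small $r>0$, the map
\begin{equation}\label{eq:flat}
\Xi(y)=F^{-1}(ry)\quad\text{is therefore a smooth embedding with}\quad\rho(\Xi)\det D\Xi=r^d .
\end{equation}

\begin{lemma}[Modulation]\label{lem:mod}
Let $z\in\cA$ have finite entropy and a chart on $I$. On $Q\times\operatorname{int}I$, let $\Pi$ be a sum, locally finite in time, of terms $a(t)P(y)$ with $a\in C^1$ and $P\in C_c^\infty((0,1)^d)$. Put
\[
q=\partial_{y_1}\Pi,\qquad f=1+q,\qquad j=-(\partial_t\Pi)\,e_1 .
\]
Assume that $f\ge\frac12$, $j\in L^2(Q\times I)$, and $\|q_t\|_\infty\to0$ at both ends of $I$. Define
\[
\tilde\rho_t(\Xi_t)=\rho_t(\Xi_t)f_t,\qquad \tilde v_t(\Xi_t)=V_t+D\Xi_t\,j_t/f_t,
\]
and leave $z$ unchanged elsewhere. Then $\tilde z\in\cA$, and
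\begin{align}
\HH(\mu_t)-\HH(\tilde\mu_t)&=m\int_Q\big(f_t\log f_t+q_t\Lambda_t\big)\,dy,\label{eq:dH}\\
\cK(\tilde z)-\cK(z)&=m\int_I\!\int_Q\Big(\tfrac12|V|^2q+V\cdot D\Xi\,j+\frac{|D\Xi\,j|^2}{2f}\Big)dy\,dt.\label{eq:dK}
\end{align}
\end{lemma}

\begin{proof}
By the chart identity,
\begin{equation}\label{eq:diff}
\tilde\mu_t-\mu_t=m(\Xi_t)_\#(q_t\,dy),\quad
\tilde v_t\tilde\mu_t-v_t\mu_t=m(\Xi_t)_\#\big((q_tV_t+D\Xi_tj_t)\,dy\big).
\end{equation}
Since $\int q_t=0$, the curve $\tilde\mu$ is a narrowly continuous curve in $\mathcal P_2$ with the same endpoints. Since $\partial_tq+\nabla\cdot j=0$, each test function $\varphi$ satisfies
\[
\frac d{dt}\int_Q\varphi(\Xi_t)q_t=\int_Q\nabla\varphi(\Xi_t)\cdot(q_tV_t+D\Xi_tj_t).
\]
So the difference \eqref{eq:diff} solves the continuity equation. No boundary terms arise at the ends of $I$, because $q_t\to0$ there. The change of variables $x=\Xi_t(y)$ gives \eqref{eq:dH} and \eqref{eq:dK}. The latter is finite because $q$ is bounded and $m\iint|V|^2\le2\cK(z)$.\qed
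\end{proof}

\begin{lemma}[Oscillation profile]\label{lem:bump}
For each $L<\infty$ there is $P\in C_c^\infty((0,1)^d)$, with $p=\partial_{y_1}P\ge-\frac12$, such that
\[
\Theta(a)=\int_Q(1+ap)\log(1+ap)\,dy,\qquad0\le a\le1,
\]
satisfies $\Theta(\frac12)\ge L$. The function $\Theta$ is smooth and convex with $\Theta(0)=\Theta'(0)=0$, and $\sqrt\Theta$ is smooth on $[0,1]$ with positive derivative.
\end{lemma}

\begin{proof}
Fix nonzero bump functions $\beta(y_1)$ and $\chi(y')$ with values in $[0,1]$, taking $\chi=1$ if $d=1$. Let $\beta_\delta\ge0$ be a bump with the same integral as $\beta$, supported in a subinterval of $(0,1)$ of length $\delta$. Put $p=\frac12\chi\,(\beta_\delta-\beta)$ and $P=\int_0^{y_1}p$. As $\delta\to0$, the density $1+p/2$ keeps a fixed positive mass on a set of volume at most $\delta$. By Jensen's inequality, $\Theta(\frac12)\to\infty$. The other claims follow from $\int p=0$ and $\Theta''=\int p^2/(1+ap)>0$, which make $\Theta(a)/a^2$ smooth and positive.\qed
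\end{proof}

From now on $P$ and $p$ are extended $1$-periodically in $y_1$.

\subsection{Reducing the entropy gap}

\begin{lemma}[Smoothing]\label{lem:smooth}
Each $z\in\cA$ is a strong limit of paths $z^\sigma$ such that $\HH(\mu^\sigma_t)\ge\HH(\mu_t)$, the entropy of $z^\sigma$ is finite and continuous on $(0,T)$, and $z^\sigma$ has a chart on each compact interval in $(0,T)$.
\end{lemma}

\begin{proof}
Take $X$ from (P1) and an independent standard Gaussian vector $Z$. Put $\sigma_t=\sigma t(T-t)$ and $Y_t=X_t+\sigma_tZ$. Let $\mu_t^\sigma$ be the law of $Y_t$, and $v^\sigma_t(x)=\mathbb E[\dot Y_t\mid Y_t=x]$. This is a path, and $\cK(z^\sigma)\le\cK(z)+\frac d2\int_0^T\dot\sigma_t^2dt$. Since $Y\to X$ in $L^2(H^1(0,T))$ as $\sigma\to0$, we have $\mathsf d(z^\sigma,z)\to0$. The convergence is thus strong.

With $\gamma_r$ the density of $N(0,r^2I_d)$,
\[
\rho^\sigma_t=\mu_t*\gamma_{\sigma_t},\qquad
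\rho^\sigma_tv^\sigma_t=(v_t\mu_t)*\gamma_{\sigma_t}-\sigma_t\dot\sigma_t\nabla\rho^\sigma_t .
\]
Hence $\HH(\mu_t^\sigma)\ge\HH(\mu_t)$ and $\mathcal I(\mu^\sigma_t)\le d/\sigma_t^2$. By (P3), the entropy is finite and continuous on $(0,T)$.

Let $I=[t_0,t_1]\subset(0,T)$. On $I$, the density $\rho^\sigma$ is positive, all its spatial derivatives are jointly continuous, and $v^\sigma\in L^2(I;C^2_{\rm loc})$. By (P1), $v^\sigma$ has an integral curve defined on all of $I$. Let $x^0$ be its position at time $t_0$. By smooth dependence on initial data, the flow $\Psi_t$ from time $t_0$ exists throughout $I$ on a neighborhood of $x^0$. It consists of orientation-preserving $C^1$ embeddings, with $\Psi$ and $D\Psi$ jointly continuous. Liouville's formula gives $\rho^\sigma_t(\Psi_t)\det D\Psi_t=\rho^\sigma_{t_0}$. Composing $\Psi_t$ with the map \eqref{eq:flat} for $\rho^\sigma_{t_0}$ gives a chart.\qed
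\end{proof}

\begin{lemma}[One step]\label{lem:step}
Let $h$ be as in Theorem~\ref{thm:profile}, let $\HH(\mu_t)\ge h(t)$ for all $t$, and let $\epsilon>0$. Then $z$ is a strong limit of paths $\tilde z$ with $h(t)\le\HH(\tilde\mu_t)<h(t)+\epsilon$ for all $t$.
\end{lemma}

\begin{proof}
We may replace $z$ by a path from Lemma~\ref{lem:smooth}. The gap $g(t)=\HH(\mu_t)-h(t)\ge0$ is then continuous on $(0,T)$. It is upper semicontinuous and vanishes at $0$ and $T$, so it is continuous on $[0,T]$.

Take a chart of mass $m$ on a compact interval $I\subset(0,T)$ whose interior contains $\{g\ge\epsilon/4\}$. Choose $P$ with $m\Theta(\frac12)\ge\max g$. Mollifying the continuous function $\Theta^{-1}((g-\epsilon/2)_+/m)$ gives a smooth $a:[0,T]\to[0,\frac12]$ with
\[
\operatorname{supp}a\subset\{g>\epsilon/4\},\qquad|m\Theta(a)-(g-\epsilon/2)_+|\le\epsilon/8 .
\]
Apply Lemma~\ref{lem:mod} with $\Pi=a(t)N^{-1}P(Ny_1,y')$, where $N$ is a positive integer. Then $q=a(t)p(Ny_1,y')$ and $\int f_t\log f_t=\Theta(a(t))$.

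As $N\to\infty$, $j\to0$ uniformly and $q\to0$ weakly-$*$ in $L^\infty$. By \eqref{eq:dK} and \eqref{eq:diff}, the actions and the fluxes converge. The densities $f_t$ and $1$ have equal integrals over each segment $[\frac kN,\frac{k+1}N]\times\{y'\}$. Hence $W_2(\tilde\mu_t,\mu_t)\le\|D\Xi\|_\infty/N$, and $\tilde z\to z$ strongly.

The family $\{\Lambda_t\}_{t\in I}$ is compact in $L^1(Q)$, so $\int q_t\Lambda_t\to0$ uniformly in $t$. Where $a(t)=0$, the gap is unchanged and lies in $[0,5\epsilon/8]$. Where $a(t)>0$, we have $g-(g-\epsilon/2)_+\in[\epsilon/4,\epsilon/2]$, so $g-m\Theta(a)\in[\epsilon/8,5\epsilon/8]$. By \eqref{eq:dH}, for large $N$ the new gap lies in $[0,\epsilon)$ at all times.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}

Statement 2 implies statement 1 by (P2). For the converse we first note an openness property. Suppose that a path satisfies $\HH(\mu_t)<h(t)+\epsilon$ for all $t$. Then there is $\delta>0$ such that, for all $t$ and $\nu$,
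\begin{equation}\label{eq:open}
W_2(\nu,\mu_t)\le\delta\quad\Longrightarrow\quad\HH(\nu)<h(t)+\epsilon .
\end{equation}
Otherwise there would be $t_n\to t$ and $\nu_n\to\mu_t$ in $W_2$ with $\HH(\nu_n)\ge h(t_n)+\epsilon$, contradicting (P2).

Fix $r_1>0$ and put $z_0=z$. Given $z_{k-1}$ and $r_k$, Lemma~\ref{lem:step} provides $z_k$ with
\[
\mathsf d(z_k,z_{k-1})\le r_k,\qquad\cK(z_k)\le\cK(z_{k-1})+r_k,\qquad h\le\HH(\mu^k_\cdot)<h+1/k .
\]
Let $\delta_k$ be given by \eqref{eq:open} for $z_k$ and $\epsilon=1/k$, and put $r_{k+1}=\frac12\min(r_k,\delta_k)$. By completeness, $z_k$ converges in $\mathsf d$ to a path $z_\infty$ with
\[
\mathsf d(z_\infty,z)\le2r_1,\qquad\cK(z_\infty)\le\cK(z)+2r_1,\qquad\mathsf d(z_\infty,z_k)\le\delta_k .
\]
By (P2), $\HH(\mu^\infty_t)\ge h(t)$. By \eqref{eq:open}, $\HH(\mu^\infty_t)<h(t)+1/k$ for every $k$. So the entropy of $z_\infty$ is exactly $h$. Letting $r_1\to0$ gives the required sequence.\qed

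\section{$\Gamma$-convergence and duality}\label{app:C}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Feasibility.}
Integrating \eqref{eq:budget} shows that $\cA_\lambda\ne\emptyset$ forces $\lambda\ge\lambda_-$. Conversely, Theorem~\ref{thm:profile} with $h=H_0-\lambda_-t$ shows that $\cA_{\lambda_-}$ is strongly dense in $\cB_{\lambda_-}$, which contains $\bar z$. The sets $\cA_\lambda$ increase with $\lambda$.

\paragraph{Lower bound.}
We may assume that $z_n\in\cA_{\lambda_n}$ and that $\cJ(z_n)$ is bounded. The second moments are then bounded by Lemma~\ref{lem:cont}. By (P2), $\HH(\mu_t)\ge\limsup_n\HH(\mu_t^n)\ge H_0-\lambda t$, so $z\in\cB_\lambda$. Lower semicontinuity of $\cJ$ gives the claim.

\paragraph{Recovery.}
If $\lambda=\lambda_-$, use the density just proved and $\cA_{\lambda_-}\subset\cA_{\lambda_n}$. Let $\lambda>\lambda_-$ and $z\in\cB_\lambda$. It suffices to place $z$ in the strong closure of $\bigcup_{\lambda'<\lambda}\cA_{\lambda'}$. Indeed, each member of this union lies in $\cA_{\lambda_n}$ for large $n$, so a diagonal choice gives $z_n$. Lemma~\ref{lem:cont} then gives $\cJ(z_n)\to\cJ(z)$.

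The mixtures $(1-\theta)z+\theta\bar z$ converge strongly to $z$ as $\theta\downarrow0$, by convexity of $\cK$ and of $W_2^2$. They lie in $\cB_{(1-\theta)\lambda+\theta\lambda_-}$. We may thus assume $z\in\cB_{\lambda''}$ with $\lambda_-\le\lambda''<\lambda$. Fix $\lambda'\in(\lambda'',\lambda)$.

For small $\delta>0$ let $c=T/(T-\delta)$. Define $z^\delta$ by $(\mu_{ct},cv_{ct})$ on $[0,T-\delta]$ and by $(\mu_T,0)$ afterwards. Then $\cK(z^\delta)=c\,\cK(z)$ and $\mathsf d(z^\delta,z)\to0$, so $z^\delta\to z$ strongly. Once $c\lambda''\le\lambda'$, we have $\HH(\mu^\delta_t)\ge H_0-\lambda't$ on $[0,T-\delta]$.

Let $h=H_0-\lambda't$ on $[0,T-\delta]$, and continue $h$ affinely to $h(T)=H_T$. Since $h(T-\delta)\le\HH(\mu^\delta_{T-\delta})=H_T$, we have $h\le\HH(\mu^\delta_\cdot)$ everywhere. The slope of the last piece is $(\lambda'-\lambda_-)T/\delta-\lambda'\ge-\lambda'$. By Theorem~\ref{thm:profile}, $z^\delta$ is a strong limit of paths in $\cA_{\lambda'}$.

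\paragraph{Values.}
By Lemma~\ref{lem:cont} and (P2), $\cJ$ attains its minimum on $\cB_\lambda$. Recovery with a constant sequence of budgets gives \eqref{eq:relax}. Recovery along $\lambda_n$ gives $\limsup\mathsf V(\lambda_n)\le\mathsf V(\lambda)$. Almost minimizers therefore have bounded $\cJ$, and each of their subsequences has a weakly convergent subsequence. The lower bound shows that $\liminf\mathsf V(\lambda_n)\ge\mathsf V(\lambda)$ and that all such limits are minimizers in \eqref{eq:relax}.\qed

\subsection{Proof of Theorem~\ref{thm:dual}}

Suppose that $\eta$ does not agree a.e.\ with a nonincreasing function. Then $\int\eta\dot\zeta<0$ for some nonnegative $\zeta\in C_c^\infty(0,T)$. For each $L>0$, Theorem~\ref{thm:profile} and Lemma~\ref{lem:cont} give a path with entropy $H_0-\lambda_-t-L\zeta$ and $\cJ\le\cJ(\bar z)+1$. Hence $\mathcal D_\lambda(\eta)\le\cJ(\bar z)+1+L\int\eta\dot\zeta$, which tends to $-\infty$ as $L\to\infty$.

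The inequality $\mathcal D_\lambda(\eta)\le\mathsf V(\lambda)$ follows by restricting to $\cA_\lambda$. For the reverse bound, let $(t_i)$ be dense in $(0,T)$. For $w\in\R^n$ put
\[
\pi_n(w)=\inf\{\cJ(z):\ z\in\cA,\ \HH(\mu_{t_i})\ge H_0-\lambda t_i-w_i\ \text{ for }i\le n\}.
\]
This function is nonnegative, convex and nonincreasing in each variable. By Lemma~\ref{lem:cont} and (P2), it is lower semicontinuous, and the infimum is attained when finite. The numbers $\pi_n(0)$ increase and are at most $\mathsf V(\lambda)$. A weak limit of the corresponding minimizers satisfies the floor at each $t_i$, and so at all times by (P2). Thus $\pi_n(0)\to\mathsf V(\lambda)$ by \eqref{eq:relax}.

Given $\epsilon>0$, the Fenchel--Moreau theorem gives $\omega\in\R^n$ with $\pi_n(w)+\omega\cdot w\ge\pi_n(0)-\epsilon$ for all $w$. Monotonicity forces $\omega_i\ge0$. Put $\eta=\sum_i\omega_i\mathbf 1_{[0,t_i]}$. For a path with absolutely continuous entropy, take $w_i=-\int_0^{t_i}(\frac d{dt}\HH(\mu_t)+\lambda)\,dt$. Its Lagrangian is $\cJ(z)+\omega\cdot w\ge\pi_n(w)+\omega\cdot w$. So $\mathcal D_\lambda(\eta)\ge\pi_n(0)-\epsilon$.\qed

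\section{Pure transport}\label{app:D}

\subsection{Proof of Theorem~\ref{thm:pure}}

Since $\bar z\in\cB_\lambda$, formula \eqref{eq:relax} and (P4) give $\mathsf V(\lambda)=\mathsf W$. Minimizing sequences converge weakly to $\bar z$, by Lemma~\ref{lem:cont} and the uniqueness in (P4). That uniqueness also shows that the infimum is attained if and only if $\bar z\in\cA_\lambda$.

For $0<t<T$ we may differentiate \eqref{eq:Hbar} under the integral:
\begin{equation}\label{eq:Hdot}
\bar H'(t)=\frac1T\int\sum_i\frac{\kappa_i-1}{1-s+s\kappa_i}\,d\mu_0 .
\end{equation}
Indeed, each summand lies between $-1/(1-s)$ and $1/s$. So $\bar H\in C^1(0,T)$, and by monotone convergence $\bar H'(t)$ decreases to $-\lambda_+$ as $t\uparrow T$. Hence $\bar z\in\cA_\lambda$ exactly when $\lambda\ge\lambda_+$. Finally, \eqref{eq:Hbar} at $t=T$ gives $T\lambda_-=-\int\sum_i\log\kappa_i\,d\mu_0$, so
\[
T(\lambda_+-\lambda_-)=\int\sum_i\Big(\frac1{\kappa_i}-1+\log\kappa_i\Big)d\mu_0 .
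\]
Each summand is nonnegative and vanishes only at $\kappa_i=1$.\qed

\subsection{Excess action controls the velocity}

The next lemma is the classical Hopf--Lax verification argument with its remainder kept.

\begin{lemma}\label{lem:calib}
There is a continuous field $b$ on $\R^d\times(0,T)$, Lipschitz in $x$ locally uniformly in $t$, such that
\[
\tfrac12\|v-b\|_{L^2(\mu)}^2\le\mathsf E(z)\quad(z\in\cA),\qquad
\int\nabla\cdot b_t\,d\bar\mu_t=\bar H'(t)\quad(0<t<T).
\]
\end{lemma}

\begin{proof}
Put $\phi_0=(\psi-\frac12|\cdot|^2)/T$ and $\phi_t(x)=\inf_y[\phi_0(y)+|x-y|^2/(2t)]$ for $0<t\le T$. For $t<T$ the bracket is strongly convex in $y$. Its minimizer $R_t(x)=((1-s)\mathrm{Id}+s\,\partial\psi)^{-1}(x)$ is jointly continuous and $(1-s)^{-1}$-Lipschitz in $x$. Set $b_t(x)=(x-R_t(x))/t$. By the envelope theorem, $\phi$ is $C^1$ on $\R^d\times(0,T)$, with $\nabla\phi=b$ and $\partial_t\phi=-\frac12|b|^2$.

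Take $X$ from (P1). On $(0,T)$,
\[
\frac d{dt}\phi_t(X_t)=\tfrac12|\dot X_t|^2-\tfrac12|\dot X_t-b_t(X_t)|^2 .
\]
On $[0,\delta]$ and $[T-\delta,T]$ we use instead $\phi_t(x)\le\phi_r(y)+|x-y|^2/(2(t-r))$, valid for $0\le r<t\le T$. Together these give
\begin{equation}\label{eq:hl}
\phi_T(X_T)-\phi_0(X_0)\le\frac12\int_0^T|\dot X_t|^2dt-\frac12\int_\delta^{T-\delta}|\dot X_t-b_t(X_t)|^2dt .
\end{equation}
Now $\phi_T=(\frac12|\cdot|^2-\psi^*)/T$, and $\psi(x)+\psi^*(\nabla\psi(x))=x\cdot\nabla\psi(x)$ $\mu_0$-a.e. Both $\psi$ and $\psi^*$ have affine minorants. It follows that $\phi_0\in L^1(\mu_0)$, $\phi_T\in L^1(\mu_T)$, and $\int\phi_Td\mu_T-\int\phi_0d\mu_0=\mathsf W$. Take expectations in \eqref{eq:hl} and let $\delta\downarrow0$. This proves the first claim.

We have $R_t\circ M_t=\mathrm{Id}$ wherever $\psi$ is differentiable. Since $\bar\mu_t\ll dx$, the map $R_t$ is differentiable at $M_t(x)$ for $\mu_0$-a.e.\ $x$. By the chain rule, its derivative there is $((1-s)I_d+sD^2\psi(x))^{-1}$. Hence
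\[
(\nabla\cdot b_t)(M_t)=\frac1t\sum_i\Big(1-\frac1{1-s+s\kappa_i}\Big)=\frac1T\sum_i\frac{\kappa_i-1}{1-s+s\kappa_i},
\]
and \eqref{eq:Hdot} gives the second claim.\qed
\end{proof}

\section{Sharp rates: proof of Theorem~\ref{thm:rate}}\label{app:E}

\subsection{Lower bound}

The function $\bar H(t)-H_T-\lambda(T-t)$ is nonpositive at $0$ and vanishes at $T$. Its derivative tends to $\lambda-\lambda_+<0$ as $t\uparrow T$. So $G_\lambda>0$, and the maximum is reached at some $t_*\in(0,T)$.

Put $h_n(t)=\HH(\mu_t^n)$ and $c_n(t)=\int\nabla\cdot b_t\,d\mu^n_t$. By (P3) and integration by parts,
\[
h_n'(t)-c_n(t)=-\int\nabla\rho^n_t\cdot(v^n_t-b_t)\,dx\qquad\text{for a.e. }t .
\]
The integration by parts is valid because $b_t$ is Lipschitz and $\mu^n_t$ has finite second moment and Fisher information. Cauchy--Schwarz and Lemma~\ref{lem:calib} give
\begin{equation}\label{eq:tv}
\int_0^T|h_n'-c_n|\,dt\le\sqrt{2\,\mathsf E(z_n)\,\mathsf I(z_n)} .
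\end{equation}

By Theorem~\ref{thm:pure}, $z_n\to\bar z$ weakly. The second moments are bounded and $h_n(t)\ge H_0-\lambda t$. So (P2) gives $\rho^n_t\to\bar\rho_t$ weakly in $L^1$ for each $t$. Since $\nabla\cdot b_t\in L^\infty$, we get $c_n(t)\to\bar H'(t)$, boundedly on compact subsets of $(0,T)$.

Let $0<\delta<\min(t_*,T-t_*)$. The budget implies
\[
h_n(\delta)\ge H_0-\lambda\delta,\qquad h_n(t_*)\le H_T+\lambda(T-t_*)=\bar H(t_*)-G_\lambda,
\]
and $h_n(T-\delta)-h_n(t_*)\ge-\lambda(T-\delta-t_*)$. Therefore
\begin{align*}
\liminf_n\int_\delta^{t_*}(c_n-h_n')&\ge G_\lambda+H_0-\bar H(\delta)-\lambda\delta,\\
\liminf_n\int_{t_*}^{T-\delta}(h_n'-c_n)&\ge G_\lambda+H_T-\bar H(T-\delta)+\lambda\delta .
\end{align*}
Add these, use \eqref{eq:tv}, and let $\delta\downarrow0$. We obtain $\liminf_n\sqrt{2\mathsf E(z_n)\mathsf I(z_n)}\ge2G_\lambda$, which is the first assertion.

Now let $\varepsilon_n\downarrow0$ be such that $(\mathsf S(\lambda,\varepsilon_n)-\mathsf W)/\varepsilon_n$ is bounded. Choose $z_n\in\cA_\lambda$ optimal to within $\varepsilon_n^2$. Then $\mathsf I(z_n)<\infty$ and $\mathsf E(z_n)\to0$. The inequality $\mathsf E+\frac{\varepsilon^2}2\mathsf I\ge\varepsilon\sqrt{2\mathsf E\mathsf I}$ gives the second assertion.\qed

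\subsection{Upper bound}

We construct paths whose entropy is exactly $H_0-\lambda_-t$. Constants $C$ do not depend on $N$, $k$ or $t$.

\paragraph{Step 1: the gap and the chart.}
By (P3) and (R), $\bar H(t)-H_0\le Ct$ and $\bar H(t)-H_T\le C(T-t)$. Being concave, $\bar H$ is therefore Lipschitz. The gap $g(t)=\bar H(t)-H_0+\lambda_-t$ is concave and Lipschitz, is $C^1$ on $(0,T)$, and vanishes at both ends. It is not identically zero, since $\lambda_+>\lambda_-$. Hence $g$ lies between two positive multiples of $\varrho(t)=t(T-t)/T^2$.

Take $\Xi_0$ from \eqref{eq:flat} for $\rho_0$, with image in the ball of (R), and put $\Xi_t=M_t\circ\Xi_0$. By (P4) this is a chart for $\bar z$ on $[0,T]$. Both $\Xi$ and $\Lambda$ are smooth on $Q\times[0,T]$.

\paragraph{Step 2: one slab for each time scale.}
Choose a nonnegative $\zeta\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\zeta(\cdot-k)^2=1$. For $k\ge1$ let
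\[
\zeta_k(t)=\zeta(-\log_4\varrho(t)-k),\qquad I_k=\{t:\ 4^{-k-1}\le\varrho(t)\le4^{-k+1}\}.
\]
Since $\varrho\le\frac14$, we have $\sum_{k\ge1}\zeta_k^2=1$ on $(0,T)$. Also $\operatorname{supp}\zeta_k\subset I_k$, $|\dot\zeta_k|\le C4^k$ and $|I_k|\le C4^{-k}$. On $I_k$ the gap $g$ is comparable to $4^{-k}$. Each $t$ lies in at most three of the sets $I_k$.

By Lemma~\ref{lem:bump}, choose $P$ with $m\Theta(\frac12)\ge\sup_k\sup_{I_k}2^kg$. Define $\alpha_k(t)\in[0,\frac12]$ by
\[
\sqrt{\Theta(\alpha_k)}=\zeta_k\sqrt{2^kg/m}.
\]
Then $\alpha_k\in C^1$ is supported in $I_k$, and
\begin{equation}\label{eq:alpha}
m\sum_k2^{-k}\Theta(\alpha_k)=g,\qquad\alpha_k\le C2^{-k/2},\qquad|\dot\alpha_k|\le C2^{3k/2}.
\end{equation}
Let $Q_k=\{y\in Q:\ 2^{-k}\le y_1\le2^{-k+1}\}$ and $N_k=2^kN$. Put $P_k(y)=N_k^{-1}P(N_ky_1,y')\mathbf 1_{Q_k}(y)$. The slab $Q_k$ contains exactly $N$ periods, so $P_k$ is smooth and supported in its interior. The functions $r_k(t)=\int_Q\Lambda_t\,\partial_{y_1}P_k=-\int_QP_k\,\partial_{y_1}\Lambda_t$ satisfy
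\begin{equation}\label{eq:rk}
|r_k|+|\dot r_k|\le C4^{-k}/N .
\end{equation}

\paragraph{Step 3: exact entropy.}
For $\theta\in[0,2]$, formula \eqref{eq:dH} shows that the modulation $\theta\sum_k\alpha_k(t)P_k$ lowers the entropy by
\[
\Delta(t,\theta)=m\sum_k\big[2^{-k}\Theta(\theta\alpha_k(t))+\theta\alpha_k(t)r_k(t)\big].
\]
By \eqref{eq:alpha}, \eqref{eq:rk} and convexity of $\Theta$, for large $N$ and all $t\in(0,T)$,
\[
\Delta(t,\tfrac12)\le(\tfrac12+C/N)\,g(t)<g(t)<(2-C/N)\,g(t)\le\Delta(t,2).
\]
The function $\Delta(t,\cdot)$ is convex and vanishes at $0$. So $\Delta(t,\theta)=g(t)$ has a unique root $\theta(t)\in(\frac12,2)$, and $\partial_\theta\Delta\ge g/\theta\ge g/2$ at this root. Since $\Theta'(a)\le Ca$,
\[
|\partial_t\Delta|\le C\sum_{k:\,t\in I_k}\big(2^{-k}\alpha_k|\dot\alpha_k|+|\dot\alpha_k r_k|+\alpha_k|\dot r_k|\big)\le C .
\]
The implicit function theorem gives $\theta\in C^1(0,T)$ with $|\dot\theta|\le C/g$. The amplitudes $a_k=\theta\alpha_k\in[0,1]$ therefore satisfy
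\[
a_k\le C2^{-k/2},\qquad|\dot a_k|\le C2^{3k/2}.
\]
Take $\Pi=\sum_ka_kP_k$. The slabs have disjoint interiors, so $\frac12\le f\le C$, and $\|q_t\|_\infty\to0$ as $t\to0,T$. Moreover
\begin{equation}\label{eq:j}
\int_0^T\!\!\int_Q|j|^2\le C\sum_k|I_k|\,2^{3k}\,|Q_k|\,N_k^{-2}\le C\sum_kN_k^{-2}\le CN^{-2}.
\end{equation}
Lemma~\ref{lem:mod} gives a path $z_N$ with entropy $\bar H-g=H_0-\lambda_-t$. Thus $z_N\in\cA_{\lambda_-}$.

\paragraph{Step 4: action.}
Here $V=\nabla\phi_0\circ\Xi_0$ does not depend on $t$, and $\Xi_t=\Xi_0+tV$. The function $\Phi_t=\phi_0\circ\Xi_0+\frac t2|V|^2$ satisfies $\partial_t\Phi=\frac12|V|^2$ and $\nabla\Phi_t=D\Xi_t^\top V$. Hence
\[
\int_Q\big(\tfrac12|V|^2q_t+V\cdot D\Xi_tj_t\big)=\frac d{dt}\int_Q\Phi_tq_t ,
\]
which integrates to zero over $(0,T)$. Only the last term of \eqref{eq:dK} remains, and \eqref{eq:j} gives $\mathsf E(z_N)\le CN^{-2}$.

\paragraph{Step 5: Fisher information.}
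The density of $z_N$ is $\bar\rho_t$ times the factor $f_t\circ\Xi_t^{-1}$, extended by $1$. This factor is smooth and lies in $[\frac12,C]$. Therefore
\[
\mathcal I(\mu^N_t)\le C\,\mathcal I(\bar\mu_t)+C\int_Q|\nabla q_t|^2,\qquad
\int_Q|\nabla q_t|^2\le C\sum_{k:\,t\in I_k}2^{-k}a_k^2N_k^2\le CN^2 .
\]
By (R), $\mathsf I(z_N)\le CN^2$. Since $\cA_{\lambda_-}\subset\cA_\lambda$, the choice $N=\lceil\varepsilon^{-1/2}\rceil$ gives $\mathsf S(\lambda,\varepsilon)\le\mathsf W+O(\varepsilon)$.

For Gaussian endpoints, $\bar\rho$, $\bar v$ and $g$ are smooth, and hence so are $\alpha_k$ and $\theta$. This proves the smoothness of $z_N$ asserted in Sec.~\ref{sec:sb}.\qed

\end{document}
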